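# The Size of Semidefinite Formulations of an Assignment Problem with a 0–1 Side Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Split an $n\times n$ array into four blocks, and let $Q$ be the convex hull of the assignments having $r_1,r_2,r_3,r_4\ge1$ cells in these blocks, taken in cyclic order. Enumeration gives a linear extended formulation of $Q$ of size $n^2\beta$, where $\beta=\min_s\binom{r_s+r_{s+1}}{r_s}$. We show that this is optimal up to a constant factor in the exponent, for all values of the four parameters, even among semidefinite formulations: each of these has size $(n\beta)^{\Omega(1)}$. The two classes of facets of $Q$ found by Alfakih, Yi and Murty are both implied by a linear relaxation of polynomial size. The obstacle is a third class, which their lifting scheme generates from a single facet of order 12.

**Key Words:** Constrained assignment problem, exact matching, facet inducing inequalities, extended formulation, positive semidefinite rank.

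# 1 Introduction

Let the rows $I$ and the columns $J$ of an $n\times n$ array be partitioned as $I=I_1\cup I_2$ and $J=J_1\cup J_2$. The cells fall into the blocks
$$B_1=I_1\times J_1,\qquad B_2=I_1\times J_2,\qquad B_3=I_2\times J_2,\qquad B_4=I_2\times J_1 .$$
A *line* is a row or a column. We write $x(F)$ for the sum of the $x_{ij}$ over a set $F$ of cells, and $x(S,T)$ for $x(S\times T)$. The *partitioned case* of the assignment problem with a 0–1 side constraint concerns the system
$$x(i,J)=1\ \ (i\in I),\qquad x(I,j)=1\ \ (j\in J),\qquad x(B_1)=r_1,\qquad x\ge0. \tag{1}$$
Its integer solutions are called *solution matchings*. Let $P$ be the polytope (1), and let $Q$ be the convex hull of the solution matchings. The latter is denoted $Q^{n,r_1}_{n_1,n_2}$ in [1], where $n_1=|I_1|$ and $n_2=|J_1|$.

System (1) fixes all four block sums $r_s=x(B_s)$, and
$$|I_1|=r_1+r_2,\qquad |J_2|=r_2+r_3,\qquad |I_2|=r_3+r_4,\qquad |J_1|=r_4+r_1 .$$
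We assume throughout that the $r_s$ are positive integers.

Alfakih, Yi and Murty [1] reduced the exact matching problem in bipartite graphs to deciding whether
$$\min\{x(F):x\in Q\} \tag{2}$$
is zero, for a given set $F$ of forbidden cells. They proved that $\dim Q=n^2-2n$. By repeatedly duplicating rows and columns in two small facet-inducing inequalities, they obtained two exponentially large classes of facets, and they proposed to continue towards a complete description.

An exponential number of facets need not be an obstacle to this program, because a few additional variables can replace many inequalities. A *linear formulation of size $N$* of a convex set represents it as an affine image of an affine section of $\mathbb R^N_+$. In a *semidefinite formulation of size $N$*, the cone of positive semidefinite $N\times N$ matrices replaces $\mathbb R^N_+$. A linear formulation gives a semidefinite one of the same size. Put
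$$\beta=\min\left\{\binom{r_1+r_2}{r_1},\binom{r_2+r_3}{r_2},\binom{r_3+r_4}{r_3},\binom{r_4+r_1}{r_4}\right\}.$$
We prove that the smallest formulation of $Q$, of either kind, has size $(n\beta)^{\Theta(1)}$, with absolute constants in the exponent.

The closest earlier result is due to Jia, Svensson and Yuan [9]. Adapting the method of Rothvoss [13], they showed that the convex hull of the bipartite perfect matchings with exactly $k$ red edges can require *linear* formulations of size $2^{\Omega(n)}$, when $k$ and $n-k$ are proportional to $n$. Padding turns this into $2^{\Omega(k)}$ for smaller $k$. Our bound holds for semidefinite formulations, and it replaces $2^{\Omega(k)}$ by the correct worst-case order $(n/k)^{\Omega(k)}$. The inequalities we use belong to the family of label constraints introduced in [9]. Nägele, Nöbel and Zenklusen [11] showed that this family is NP-hard to separate, and that it does not describe the polytope of perfect matchings with an odd number of red edges.

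Lee, Raghavendra and Steurer [10] introduced the use of sum-of-squares degree to bound the size of general semidefinite formulations. An exponential bound for the perfect matching polytope of the complete graph was recently obtained in [12]; see also [15]. That result concerns odd set inequalities, which are redundant in bipartite graphs, and we know of no reduction from it to our problem.

We do borrow the plan of [12], as summarized in [15, Remark 4.5]: average over the internal configurations of groups of nodes, then apply a functional of Grigoriev's type [8]. We claim no priority for this plan or for the analytic step in it (Lemma 3), for which we give a short proof. The new ingredient is a bipartite construction in which a group of any size $L$ uses only one unit of $r_1$, while its averaging error decreases as a power of $L$. This is what gives the correct dependence on all four parameters.

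# 2 The Results

We may interchange $I_1$ with $I_2$, interchange $J_1$ with $J_2$, or transpose the array. These operations realize all rotations and reflections of the cyclic sequence $(r_1,r_2,r_3,r_4)$. We call them the *symmetries of the array*.

## 2.1 Two Linear Formulations

Both formulations use the disjunctive construction of Balas [3]. If each of $M$ polytopes is defined by equations and $n^2$ nonnegativity constraints, the convex hull of their union has a linear formulation of size $Mn^2$.

**Proposition 1** *$Q$ has a linear formulation of size at most $n^2\beta$.*

**Proof.** By symmetry let $\beta=\binom{r_1+r_2}{r_1}$. For each $r_1$-subset $S$ of $I_1$, the assignments sending $S$ into $J_1$ and $I_1\setminus S$ into $J_2$ are the extreme points of a face of the assignment polytope. $Q$ is the convex hull of these $\beta$ faces. ∎

We now recall the two classes of [1], up to the symmetries of the array. Take $(p,q)\in B_1$, $K_R\subset I_2$ and $K_C\subset J_2$ with $|K_R|+|K_C|=r_3+1$. Put $\Lambda=x_{pq}+x(p,K_C)+x(K_R,q)$. The inequalities of the first class have the form
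$$\Lambda\le 1+x(I_2\setminus K_R,\ J_2\setminus K_C). \tag{3}$$

For the second class, take also $(m,l)\in B_4$ with $m\notin K_R$ and $l\ne q$. Take $\tilde K_R\subset I_1\setminus\{p\}$ and $\tilde K_C\subset J_2\setminus K_C$ with $|\tilde K_R|+|\tilde K_C|=r_2$, and put $O=J_2\setminus(K_C\cup\tilde K_C)$. The inequality is
$$\Lambda\le 1+x(m,O)+s_1+s_2+s_3, \tag{4}$$
where
$$\begin{aligned}
s_1&=x(I_2\setminus(K_R\cup\{m\}),\ J_2\setminus K_C),\\
s_2&=x(I_1\setminus(\tilde K_R\cup\{p\}),\ O),\\
s_3&=x(I\setminus(K_R\cup\tilde K_R\cup\{p,m\}),\ l).
\end{aligned}$$

**Proposition 2** *There is a polytope $R$ with $Q\subseteq R\subseteq P$ that satisfies all inequalities of both classes and has a linear formulation of size $O(n^8)$.*

**Proof.** For each set of three lines, form the convex hull of the points of $P$ that are integral on these lines. These points make up at most $n^3$ faces of $P$. Let $R$ be the intersection of the $O(n^3)$ convex hulls. It suffices to check (3) for points of $P$ integral on lines $p,q$, and (4) for points of $P$ integral on lines $p,q,m$.

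At such a point $\Lambda\in\{0,1,2\}$, and only $\Lambda=2$ needs attention. In that case row $p$ is matched into $K_C$ and column $q$ into $K_R$. The lines in $K_R\cup K_C$ then carry at most $r_3-1$ of the sum over $B_3$, which gives (3). It also gives (4), unless row $m$ is matched into $\tilde K_C$.

In the remaining case put $u=x(I_1\setminus\{p\},K_C)$. Summing over $B_3$ and over $B_2$ gives
$$\begin{aligned}
r_3&\le \big(|K_R|-1-x(K_R,l)\big)+\big(|K_C|-1-u\big)+1+s_1,\\
r_2&\le (1+u)+\big(|\tilde K_C|-1\big)+\big(|\tilde K_R|-x(\tilde K_R,l)\big)+s_2 .
\end{aligned}$$
Adding these, we get $s_1+s_2\ge x(K_R,l)+x(\tilde K_R,l)=1-s_3$. Hence (4) holds. ∎

## 2.2 A Third Class of Facets and the Lower Bounds

### 2.2.1 The Octagon Inequalities

Choose $\theta_1,\dots,\theta_8\in\{\frac32,\frac52,\frac72,\dots\}$ with $\theta_s+\theta_{s+4}=r_s$ for $s=1,\dots,4$. Divide the lines into eight classes,
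$$I_1=C_1\cup C_5,\qquad J_2=C_2\cup C_6,\qquad I_2=C_3\cup C_7,\qquad J_1=C_4\cup C_8,$$
with $|C_s|=\theta_s+\theta_{s+1}$. Here indices are taken modulo 8.

Regard the classes as the corners of an octagon. Of the sixteen pairs consisting of a row class and a column class, eight are *sides* $\{C_{s-1},C_s\}$. We call the other eight *chords*. Sides $s$ and $s+4$ lie in $B_s$. Let $F$ be the set of cells belonging to chords. The *octagon inequality* for these choices is
$$x(F)\ge1. \tag{5}$$
This class of inequalities is invariant under the symmetries of the array.

The smallest member has all $\theta_s=\frac32$ and $n=12$. Increasing one $\theta_s$ by 1 duplicates a row and a column that meet in a zero coefficient, which is the lifting step of [1, Lemma 6]. So the whole class arises by lifting its smallest member.

Give the lines of $C_1,\dots,C_4$ the *label* 0, and those of $C_5,\dots,C_8$ the label 1. A cell outside $B_1$ lies in $F$ iff its two labels differ. A cell in $B_1$ lies in $F$ iff its two labels agree.

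**Theorem 1** *Every octagon inequality is valid and facet-inducing for $Q$.*

**Proof.** For any assignment $x$, the number $x(F)$ is congruent modulo 2 to $x(B_1)$ plus the sum of all labels. The labels sum to
$$|C_5|+\dots+|C_8|=r_1+2\theta_6+2\theta_7+2\theta_8\equiv r_1+1\pmod 2 .$$
So $x(F)$ is odd whenever $x(B_1)\equiv r_1 \pmod 2$. This proves validity.

The *table* of a point lists its sums over the sixteen pairs of classes. Every nonnegative integer table with margins $|C_s|$ and $B_1$-total $r_1$ is the table of a solution matching. The fractional table $\theta$, with entry $\theta_s$ on side $s$ and 0 on the chords, has these margins and this total. Spreading its entries evenly over the cells gives a point of $P$ with $x(F)=0$.

Fix a chord $e$. It forms two even cycles with the sides. Let $z_1,z_2$ be the tables that alternate between $+1$ and $-1$ along these cycles and have $+1$ on $e$. The $B_1$-total of each $z_i$ is odd, because the labels cancel modulo 2 around a cycle and the cycle has exactly one chord. This total has absolute value at most 2, because $B_1$ meets only two row classes. So it is $\pm1$.

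The table $z_1-z_2$ alternates around the octagon, so its $B_1$-total is $\pm2$. The totals of $z_1$ and $z_2$ are therefore opposite. It follows that $\theta+\frac12(z_1+z_2)$ is the table of a solution matching. It has entry 1 on $e$, entry 0 on the other chords, and a positive entry on every side. All matchings with this table satisfy (5) with equality; we call such matchings *tight*.

Suppose that an equation $\sum\alpha_{ij}x_{ij}=\alpha_0$ holds for all tight solution matchings. Let $i\neq i'$ be rows of one class, let $C$ be a neighboring column class, and let $j\in C$, $j'\in J\setminus C$. By permuting lines within classes in one of the matchings just found, we obtain a tight matching containing $(i,j)$ and $(i',j')$. Interchanging rows $i$ and $i'$ keeps it tight, so
$$\alpha_{ij}-\alpha_{i'j}=\alpha_{ij'}-\alpha_{i'j'} .$$
Thus any two rows of $\alpha$ in the same class differ by a constant. The same holds for columns. After subtracting multiples of the line equations, we may assume that $\alpha$ is constant on each pair of classes.

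Next subtract a multiple of $x(B_1)=r_1$ to make the alternating sum of $\alpha$ around the octagon zero. The line equations, summed over classes, can then be used to make $\alpha$ vanish on all sides. The tight matching for a chord $e$ now shows that the coefficient on $e$ equals the right hand side. So the equation has become a multiple of $x(F)=1$.

The affine hull of the face is therefore given by the equations of (1) together with $x(F)=1$. The last equation is independent of the others, since $P$ has a point with $x(F)=0$. The face has dimension $n^2-2n-1=\dim Q-1$. ∎

### 2.2.2 The Lower Bounds

Proposition 2 has no analogue for the third class, even if the right hand side of (5) is greatly weakened.

**Theorem 2** *There are absolute constants $k_0$ and $c>0$ with the following property. Suppose that $r_s\ge k_0$ for all $s$, and let $0<\eta\le1$. Let $R\supseteq Q$ be a convex set on which $x(F)\ge\eta$ holds for the set $F$ of every octagon inequality. Then every semidefinite formulation of $R$ has size at least $\eta^2\beta^{c}$.*

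**Theorem 3** *There is an absolute constant $c'>0$ such that, for all $r_1,r_2,r_3,r_4\ge1$, the minimum sizes of a semidefinite and of a linear formulation of $Q$ both lie between $(n\beta)^{c'}$ and $n^2\beta$.*

Both theorems are proved in Section 2.3. We note three consequences.

**(i)** For $r_1=r_3=k$ and $r_2=r_4=n/2-k$ we have $\beta=\binom{n/2}{k}$. So $Q$ has no semidefinite formulations of size $f(r_1)\,n^{O(1)}$, for any function $f$.

**(ii)** Let all $r_s\ge k_0$, and replace $Q$ in (2) by a relaxation of size $N$ that does not depend on $F$. Then there is an $F$ for which (2) has value 1 and the relaxation has value at most $(N/\beta^c)^{1/2}$.

**(iii)** Let all $r_s$ equal the same odd number, and color $B_1$ red. The proof of validity of (5) used only the parity of $x(B_1)$. Hence the convex hull of the perfect matchings of $K_{n,n}$ with an odd number of red edges needs semidefinite formulations of size $2^{\Omega(n)}$. The corresponding bound for linear formulations is in [9].

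## 2.3 An Averaging Procedure

Expectations are uniform unless stated otherwise. If $\mu$ is a probability distribution, $\mu f$ denotes the mean of $f$ under $\mu$. For a matrix $W$, let $\|W\|_2$ be the Frobenius norm, and let $\|W\|_4=\|W^TW\|_2^{1/2}$ be the Schatten 4-norm. The latter is at least the operator norm of any submatrix of $W$.

There is an absolute constant $\kappa>0$ such that, for every large $t$, some 4-regular graph $H$ on $t$ nodes has at least $\kappa|S|$ edges leaving each set $S$ of at most $t/2$ nodes [4]. Fix such a graph with $t$ odd, and orient it along an Euler tour. At each node, number the two outgoing arcs $1,2$, and also number the two incoming arcs $1,2$.

Let $L\ge12$ be even. Put
$$(r_1^0,r_2^0,r_3^0,r_4^0)=\big(t,\ t(L-1),\ t,\ t(L-1)\big),$$
and assume that $r_s\ge r_s^0$ for all $s$. All four numbers $r_s^0$ are odd.

For each node $v$ of $H$, reserve a *main group* of $L$ rows of $I_1$ and $L$ columns of $J_2$. Reserve also an *auxiliary group* of $L$ rows of $I_2$ and $L$ columns of $J_1$. All groups are disjoint. Fix a perfect matching of the remaining lines that has $r_s-r_s^0$ cells in $B_s$, and call it the *padding*.

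**The inequalities.** Let $\Omega$ be the set of 0–1 vectors of length $L$ with $L/2$ ones, and let $X=\Omega^4$. An element $\xi=(\xi_v)\in X^t$ labels the main rows, main columns, auxiliary rows and auxiliary columns of every node. Give label 1 to the columns of the padding cells in $B_1$, and label 0 to all other padding lines.

These labels define an octagon inequality $x(F_\xi)\ge1$, with $\theta_s=r_s-r_s^0/2$ and $\theta_{s+4}=r_s^0/2$ for $s=1,\dots,4$. No padding cell belongs to $F_\xi$.

**The matchings.** Let $\Sigma$ be the set of quadruples of orderings of an $L$-element set. An element $\sigma=(\sigma_v)\in\Sigma^t$ numbers the rows and the columns of each group from 1 to $L$. The assignment $x^\sigma$ consists of the padding and the following cells.

1. In every main group, row $i$ with column $i$ for $i>3$. In every auxiliary group, row $i$ with column $i$ for $i>1$.
2. At every node, main row 3 with auxiliary column 1, and auxiliary row 1 with main column 3.
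3. For every arc that is the $i$th out of $u$ and the $j$th into $v$, main row $i$ of $u$ with main column $j$ of $v$.

Each node contributes exactly one cell of $B_1$, so $x^\sigma$ is a solution matching.

**The distributions.** Let $Y$ be the set of the eight vectors $y\in\{0,1\}^4$ with odd sum. We attach $y_1,y_2$ to the outgoing arcs of a node and $y_3,y_4$ to its incoming arcs. Since $y_1+y_2-y_3-y_4=\pm1$, there is a unique $\zeta\in\{0,1\}$ with
$$y_1+y_2+\zeta=y_3+y_4+(1-\zeta).$$
For $\sigma\in\Sigma$ and $y\in Y$, label the lines of one node, in the order given by $\sigma$, as follows.

| Lines | Labels |
|---|---|
| main rows | $(y_1,\ y_2,\ \zeta,\ z)$ |
| main columns | $(y_3,\ y_4,\ 1-\zeta,\ z)$ |
| auxiliary rows | $(1-\zeta,\ z^*)$ |
| auxiliary columns | $(1-\zeta,\ z^*)$ |

Here $z\in\{0,1\}^{L-3}$ and $z^*\in\{0,1\}^{L-1}$ are independent. Each is uniform subject to the label vectors having $L/2$ ones. Let $\mu_{\sigma,y}$ be the resulting distribution on $X$. For $\sigma\in\Sigma^t$ and $y\in Y^t$, the same symbol denotes the product of the $t$ local distributions.

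An element $y\in Y^t$ attaches two bits to each arc of $H$, one at each end. Let $g(y)$ be the number of arcs whose two bits differ.

**Lemma 1** *If $\xi$ is in the support of $\mu_{\sigma,y}$, then $x^\sigma(F_\xi)=g(y)$.*

**Proof.** The cells in item 1 lie outside $B_1$ and have equal labels. In item 2, the cell in $B_1$ has different labels and the cell in $B_3$ has equal labels. None of these cells belongs to $F_\xi$. A cell in item 3 lies in $B_2$, and its labels are the two bits of its arc. ∎

The next lemma shows that, at a single node, averaging under $\mu_{\sigma,y}$ is typically close to uniform averaging.

**Lemma 2** *Let $\varepsilon=27/\sqrt{L-1}$. For every $y\in Y$ and every matrix-valued function $f$ on $X$ with mean $\bar f$,*
$$\mathbb E_{\sigma\in\Sigma}\,\|\mu_{\sigma,y}f-\bar f\|_2^2\le\varepsilon\ \mathbb E_{\xi\in X}\,\|f(\xi)\|_2^2 .$$

**Proof.** By subtracting the mean and treating the entries separately, we may assume that $f$ is real-valued and $\bar f=0$.

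We use standard facts about the Johnson scheme [5]. Let $S_j$ be the operator that averages a function on $\Omega$ over the vectors at Hamming distance $2j$. Let $h_j$ be the probability that a uniform vector of $\Omega$ is at distance $2j$ from a fixed one. The $S_j$ have common orthogonal eigenspaces $\mathcal V_0,\dots,\mathcal V_{L/2}$. The space $\mathcal V_0$ consists of the constants, and $\dim\mathcal V_a=\binom La-\binom L{a-1}\ge L-1$ for $a\ge1$. The eigenvalues $\phi_a(j)$ of $S_j$ on $\mathcal V_a$ satisfy
$$\sum_j h_j\,\phi_a(j)^2=1/\dim\mathcal V_a. \tag{6}$$

Choose $\sigma$ uniformly, and then draw $\xi,\xi'$ independently from $\mu_{\sigma,y}$. The quantity to be bounded is $\mathbb E f(\xi)f(\xi')$. Let $2j$ be the distance between the two draws of $z$, and $2j^*$ the distance between the two draws of $z^*$. The variables $j,j^*$ are independent. Call their laws $p$ and $p^*$.

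The four orderings in $\sigma$ are independent and uniform. So, given $j$ and $j^*$, the four pairs of label vectors in $(\xi,\xi')$ are independent uniform pairs at distances $2j,2j,2j^*,2j^*$. With the inner product of the uniform distribution, this gives
$$\mathbb E f(\xi)f(\xi')=\langle f,(T\otimes T')f\rangle,\qquad T=\sum_j p_j\,S_j\otimes S_j,\qquad T'=\sum_j p^*_j\,S_j\otimes S_j .$$

Before the ordering is applied, each label vector is a uniform element of $\Omega$ conditioned on at most three entries. The conditioning event has probability at least $((L/2-2)/L)^3\ge1/27$. Hence $p_j,p_j^*\le27h_j$.

By (6) and the Cauchy–Schwarz inequality, the eigenvalue of $T$ on $\mathcal V_a\otimes\mathcal V_b$ has absolute value at most
$$27\sum_jh_j|\phi_a(j)\phi_b(j)|\le 27\,(\dim\mathcal V_a\dim\mathcal V_b)^{-1/2}.$$
This is at most $\varepsilon$ unless $a=b=0$. The same holds for $T'$. Both operators have norm 1, so $T\otimes T'$ has norm at most $\varepsilon$ on the functions of mean zero. ∎

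A *character* of $Y$ is one of the eight functions $(-1)^{\sum_{i\in S}y_i}$ with $S\subseteq\{1,2,3\}$. A character $\chi$ of $Y^t$ is a product of characters, one for each node. Its *degree* $|\chi|$ is the number of nonconstant factors. The $8^t$ characters form an orthonormal basis of the functions on $Y^t$ and are closed under multiplication.

We now show that the average of a positive semidefinite matrix function under $\mu_{\sigma,y}$ has a factor whose coefficients of high degree are very small.

**Lemma 3** *Suppose that $\varepsilon\le1$. Let $A_\xi$, $\xi\in X^t$, be positive semidefinite $d\times d$ matrices. For every $\sigma\in\Sigma^t$ there is a matrix $W_\sigma$, made of $8^t$ blocks $W_{\sigma,\chi}$ with $d$ columns each placed side by side, such that*
$$U_\sigma(y)=\sum_\chi\varepsilon^{|\chi|/4}\chi(y)\,W_{\sigma,\chi}\quad\text{satisfies}\quad U_\sigma(y)^TU_\sigma(y)=\mu_{\sigma,y}A\quad\text{for all }y\in Y^t, \tag{7}$$
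*and*
$$\mathbb E_\sigma\|W_\sigma\|_4^4\le 9^{4t}\ \mathbb E_\xi\|A_\xi\|_2^2 . \tag{8}$$

**Proof.** We need a known inequality for positive semidefinite matrices $Z,Z'$ (see [2]):
$$\|Z-Z'\|_4^4\le\|Z^2-Z'^2\|_2^2. \tag{9}$$
To verify it, let $u$ be a unit eigenvector of $Z-Z'$ with eigenvalue $\lambda$. Then $u^T(Z^2-Z'^2)u=\lambda\,u^T(Z+Z')u$, and $u^T(Z+Z')u\ge|\lambda|$. Squaring and summing over an orthonormal eigenbasis gives (9).

Number the nodes $1,\dots,t$. In this proof, subscripts on $\sigma$, $\xi$ and $y$ refer to nodes. For $y\in Y$ let $b(y)\in\mathbb R^8$ be the column vector with entries $\varepsilon^{|\chi|/4}\chi(y)$, and put
$$V_i=b(y_i)\otimes\dots\otimes b(y_1)\otimes \mathrm{Id}_d .$$
We construct matrices $W^{(i)}$ with $8^id$ columns. They depend on $\sigma_1,\dots,\sigma_i$ and $\xi_{i+1},\dots,\xi_t$, but not on $y$. They will satisfy, for all $y_1,\dots,y_i$,
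$$(W^{(i)}V_i)^T(W^{(i)}V_i)=(\mu_{\sigma_1,y_1}\otimes\dots\otimes\mu_{\sigma_i,y_i})A, \tag{10}$$
where the average is over $\xi_1,\dots,\xi_i$. Start with $W^{(0)}=A_\xi^{1/2}$.

For step $i$, fix $\sigma_1,\dots,\sigma_{i-1}$ and $\xi_{i+1},\dots,\xi_t$. Regard $\Gamma=(W^{(i-1)})^TW^{(i-1)}$ as a function of $\xi_i$, with mean $\bar\Gamma$. Define $w\ge0$ by
$$w^4=\mathbb E_{\xi_i}\|\Gamma\|_2^2=\mathbb E_{\xi_i}\|W^{(i-1)}\|_4^4 .$$
For each $\sigma_i$, expand the positive semidefinite square root in the characters of $Y$:
$$Z(y_i)=(\mu_{\sigma_i,y_i}\Gamma)^{1/2}=\sum_\chi\chi(y_i)Z_\chi .$$
Let $W^{(i)}$ consist of the eight blocks $\varepsilon^{-|\chi|/4}Z_\chi$. Then $W^{(i)}V_i=Z(y_i)V_{i-1}$. The left side of (10) is therefore $V_{i-1}^T(\mu_{\sigma_i,y_i}\Gamma)V_{i-1}$, and (10) follows by induction.

For a matrix $M$ depending on $\sigma_i$, use the norm $\nu(M)=(\mathbb E_{\sigma_i}\|M\|_4^4)^{1/4}$. Write $Z(y_i)=\bar\Gamma^{1/2}+\Delta(y_i)$. By convexity, $\nu(\bar\Gamma^{1/2})\le w$. By (9) and Lemma 2, $\nu(\Delta(y_i))\le\varepsilon^{1/4}w$ for every $y_i$. The same bound then holds for each coefficient $\Delta_\chi=\mathbb E_{y_i}\chi(y_i)\Delta(y_i)$.

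Now $W^{(i)}$ is a sum of nine matrices, each supported on a single block. These blocks are $\bar\Gamma^{1/2}$ and the eight matrices $\varepsilon^{-|\chi|/4}\Delta_\chi$. Each has norm at most $w$, so $\nu(W^{(i)})\le9w$. Taking fourth powers and averaging over the fixed variables gives
$$\mathbb E\|W^{(i)}\|_4^4\le9^4\,\mathbb E\|W^{(i-1)}\|_4^4 .$$
The matrix $W_\sigma=W^{(t)}$ satisfies (7) and (8). ∎

The last lemma is the parity lower bound of Grigoriev [8] and Schoenebeck [14]. We include their argument in the form needed here. Put $\delta=1/(9(1+4/\kappa))$.

**Lemma 4** *There is a function $\Psi$ on $Y^t$ with $|\Psi|\le4^t$, $\mathbb E\Psi=1$ and $\mathbb E[\Psi g]=0$, such that $\mathbb E[\Psi f^2]\ge0$ whenever $f$ is a real linear combination of characters of degree at most $\delta t$.*

**Proof.** For an arc $e$, let $\psi_e$ be $1$ if its two bits agree and $-1$ otherwise. For a set $D$ of arcs, put $\psi_D=\prod_{e\in D}\psi_e$. Up to sign this is a character. Its degree is the number of *mixed* nodes, those meeting both $D$ and its complement. Also $\psi_D\psi_{D'}=\psi_{D\triangle D'}$.

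Since $H$ is connected, $\psi_D$ is constant only if $D$ is empty or contains all $2t$ arcs. The functions $\psi_D$ with $|D|<t$ are therefore orthonormal. Let $\Psi$ be their sum. Then $|\Psi|\le4^t$, and $\mathbb E[\Psi\psi_D]=1$ for $|D|<t$. Since $g=\sum_e(1-\psi_e)/2$, we obtain $\mathbb E\Psi=1$ and $\mathbb E[\Psi g]=0$.

We claim that if $|D|<t$ and there are $a\le2\delta t$ mixed nodes, then $|D|<t/2$. Consider the set of nodes with all their arcs in $D$, and the set of nodes with no arc in $D$. One of these has at most $t/2$ elements. All edges leaving that set end in mixed nodes, so it has at most $4a/\kappa$ elements. Hence $D$ or its complement has at most $2(a+4a/\kappa)<t/2$ arcs. The complement has more than $t$ arcs, and the claim follows.

Call two characters of degree at most $\delta t$ *equivalent* if their product is $\pm\psi_D$ with $|D|<t$. By the claim we then have $|D|<t/2$, so the relation is transitive. If $\chi$ and $\chi'$ are inequivalent, then $\mathbb E[\Psi\chi\chi']=0$.

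Choose a representative $\chi$ of each class. The part of $f$ in that class has the form $\chi\sum_{|D|<t/2}\alpha_{\chi,D}\psi_D$. Consequently
$$\mathbb E[\Psi f^2]=\sum_\chi\sum_{D,D'}\alpha_{\chi,D}\alpha_{\chi,D'}\,\mathbb E[\Psi\psi_{D\triangle D'}]=\sum_\chi\Big(\sum_D\alpha_{\chi,D}\Big)^2\ge0. \qquad ∎$$

**Proof of Theorem 2.** Suppose that $R$ has a semidefinite formulation of size $N$. We first take any $t$ and $L$ admissible in the construction above, with $\varepsilon\le1$. They will be chosen in Step 4.

**Step 1: Factorization.** There are positive semidefinite matrices $A_\xi$ and $G_\sigma$, of a common order $d\le N+1$, such that
$$x^\sigma(F_\xi)-\eta=\operatorname{tr}(A_\xi G_\sigma)\qquad\text{for all }\xi\in X^t,\ \sigma\in\Sigma^t. \tag{11}$$
This is the usual factorization argument [6, 7]. Restrict the formulation to the smallest face of the cone containing its feasible set, so that it becomes strictly feasible. The affine function $x(F_\xi)-\eta$ is nonnegative on the feasible matrices $G$. By semidefinite duality, it agrees there with $\operatorname{tr}(AG)+a$ for some $A\succeq0$ and $a\ge0$. Choose a feasible preimage of each $x^\sigma$, and accommodate $a$ in one additional diagonal entry.

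Compress all these matrices to the range of $\bar G=\mathbb E_\sigma G_\sigma$, which contains the range of every $G_\sigma$. Replace $G_\sigma$ by $\bar G^{-1/2}G_\sigma\bar G^{-1/2}$, and $A_\xi$ by $\bar G^{1/2}A_\xi\bar G^{1/2}$. This preserves (11) and makes $\mathbb E_\sigma G_\sigma$ the identity. Each $x^\sigma$ has only $2tL$ cells outside the padding, so averaging (11) over $\sigma$ gives
$$\|A_\xi\|_2\le\operatorname{tr}A_\xi\le2tL .$$
Also $\mathbb E_\sigma\operatorname{tr}G_\sigma\le N+1\le2N$.

**Step 2: Averaging.** Apply Lemma 3 to the $A_\xi$. By (8) and Markov's inequality, there is a $\sigma$ for which both
$$\operatorname{tr}G_\sigma\le6N\qquad\text{and}\qquad\|W_\sigma\|_4^2\le4tL\cdot81^t .$$
Fix this $\sigma$, and put $f(y)=U_\sigma(y)G_\sigma^{1/2}$. Average (11) under $\mu_{\sigma,y}$. Lemma 1 and (7) give
$$\|f(y)\|_2^2=g(y)-\eta\qquad\text{for all }y\in Y^t. \tag{12}$$

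Write $f=f_0+f_1$, where $f_0$ collects the characters of degree at most $\delta t$. Every block of $W_\sigma$ satisfies $\|W_{\sigma,\chi}G_\sigma^{1/2}\|_2^2\le\|W_\sigma\|_4^2\operatorname{tr}G_\sigma$. By Parseval's identity,
$$\mathbb E\|f_1\|_2^2\le 8^t\,\varepsilon^{\delta t/2}\cdot4tL\cdot81^t\cdot6N . \tag{13}$$
Parseval's identity and (12) also give $\mathbb E\|f_0\|_2^2\le\mathbb E\|f\|_2^2\le2t$.

**Step 3: Comparison.** By (12) and Lemma 4, $\mathbb E[\Psi\|f\|_2^2]=-\eta$. Applying Lemma 4 to each entry of $f_0$ gives $\mathbb E[\Psi\|f_0\|_2^2]\ge0$. Since $\|f\|_2^2-\|f_0\|_2^2=\langle f_1,f+f_0\rangle$, it follows that
$$\eta\le4^t\,\mathbb E\,|\langle f_1,f+f_0\rangle|\le4^t\cdot2\sqrt{2t}\,\big(\mathbb E\|f_1\|_2^2\big)^{1/2}.$$
Together with (13), this yields
$$\eta^2\le192\,t^2\cdot10368^t\cdot L\,\varepsilon^{\delta t/2}\,N. \tag{14}$$

Choose an absolute constant $t_0\ge18/\delta$ such that the graph $H$ exists for all $t\ge t_0$. Choose an even absolute constant $L_0\ge12$ such that, for all $L\ge L_0$ and $t\ge1$,
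$$\varepsilon\le L^{-1/3}\qquad\text{and}\qquad192\,t^2\cdot10368^t\le L^{\delta t/18}.$$
For $t\ge t_0$ we also have $L\le L^{\delta t/18}$. So for $t\ge t_0$ and $L\ge L_0$, inequality (14) gives
$$N\ge\eta^2L^{\delta t/18}. \tag{15}$$

**Step 4: Choice of $t$ and $L$.** By the symmetries of the array, we may assume that $r_1$ is the smallest of the four parameters and that $r_2\le r_4$. Put $k_0=2L_0t_0$. Let $t$ be the largest odd integer not exceeding $r_1/L_0$, and let $L=L_0\lfloor r_2/r_1\rfloor$.

Then $t\ge r_1/(2L_0)\ge t_0$, and $L$ is even and at least $L_0$. Moreover $t\le r_1\le r_3$ and $tL\le r_2\le r_4$, so the construction applies. Finally, $L\ge6r_2/r_1\ge3(r_1+r_2)/r_1$, and so
$$\beta\le\binom{r_1+r_2}{r_1}\le\left(\frac{3(r_1+r_2)}{r_1}\right)^{r_1}\le L^{r_1}\le L^{2L_0t}.$$
Now (15) proves the theorem with $c=\delta/(36L_0)$. ∎

**Proof of Theorem 3.** The upper bound is Proposition 1. For the lower bound, let $Q$ have a semidefinite formulation of size $N$. Since $n\ge4$, we have $N^2\ge\dim Q=n^2-2n\ge n$.

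If some $r_s<k_0$, then $\beta\le n^{k_0}$, and hence $n\beta\le N^{2(k_0+1)}$. Otherwise Theorems 1 and 2 apply with $R=Q$ and $\eta=1$. They give $\beta\le N^{1/c}$, and hence $n\beta\le N^{2+1/c}$. ∎

# 3 Summary and Concluding Remarks

The lifting scheme of [1] produces classes of very different complexity. The two classes obtained there, from facets of orders 4 and 6, are implied by a linear relaxation of polynomial size. The class obtained from the octagon facet of order 12 forces size $\beta^{\Omega(1)}$ once all four parameters exceed a constant, even in a semidefinite relaxation. For $Q$ itself, enumerating the ways to split one of the four parts is optimal up to a polynomial, for all positive values of the parameters.

We have not tried to optimize the constants, and the best exponent in Theorem 3 remains open. The bounds concern formulations that are fixed before the objective is given, so they do not restrict other algorithms for exact matching. Theorem 2 forces the value of a small relaxation of (2) to be very close to zero on some infeasible instance, but it does not force the value zero. We do not know whether a relaxation of polynomial size can have a positive value on every infeasible instance.
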